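\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\calQ}{\mathcal{Q}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\newcommand{\eps}{\varepsilon}
\newcommand{\OPT}{\mathrm{OPT}}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\gw}{gw}
\DeclareMathOperator{\Ncut}{Ncut}
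\DeclareMathOperator{\E}{\mathbb{E}}

\title{Lossless Dimension Reduction for Min-Sum and $k$-Means Clustering\\ of Doubling Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Min-sum $k$-clustering charges each cluster for the distances between its points, and $k$-means is the variant that squares the distances and divides by the cluster size. Random projections preserve such objectives up to $1\pm\eps$, with a target dimension that grows like $\eps^{-2}$. We show that for Euclidean inputs of bounded doubling dimension, a low-dimensional projection identifies the optimum exactly. Fix $k$ and the doubling dimension, and let $\Delta$ be the aspect ratio of the $n$ input points. With constant probability over a Gaussian map into $O(\log\Delta)$ dimensions, every optimal partition can be reconstructed in polynomial time from the input, the cluster sizes, and the projected centroids rounded to $O(\log(n\Delta))$ bits per coordinate.

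Our main application determines the complexity of $k$-means with unrestricted centers, for fixed $k$ and fixed doubling dimension, with arbitrary ambient dimension and aspect ratio. We give a randomized exact algorithm with running time $n^{O(\log n)}$, and a $(1+\eps)$-approximation with running time $\poly(n)(1/\eps)^{O(\log(1/\eps))}$. Under the randomized Exponential Time Hypothesis, both exponents are optimal up to constant factors, already for $k=2$ and a large enough constant doubling dimension.

If the directions between input points have bounded Gaussian width, the exact algorithm becomes deterministic and polynomial. Consequently, Gaussian-kernel $k$-means and normalized cut are exactly solvable in polynomial time on a real RAM when $k$, the dimension, and the ratio of diameter to bandwidth are fixed.
\end{abstract}

\section{Introduction}

Several standard clustering objectives are sums over the pairs of points that share a cluster. In min-sum $k$-clustering, every such pair pays its distance. If the pairs pay their squared distance, and the total of each cluster is divided by its size, the result is $k$-means. We study these objectives on Euclidean inputs whose ambient dimension is arbitrary but whose intrinsic dimension is small, and we ask how hard it is to find a partition that is exactly optimal.

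Formally, the input is a multiset $X$ of $n$ points in $\R^d$. Given cluster weights $\lambda=(\lambda_1,\ldots,\lambda_k)$, the cost of a $k$-partition $\calP=(P_1,\ldots,P_k)$ is
\begin{equation}\label{eq:objective}
  \cost_\lambda(\calP)=\sum_{i=1}^k\lambda_i\sum_{\{x,y\}\subseteq P_i}\norm{x-y}^2 .
\end{equation}
Taking $\lambda_i=1$ gives min-sum clustering with squared distances. Taking $\lambda_i=1/|P_i|$ gives the $k$-means cost $\sum_i\sum_{x\in P_i}\norm{x-\mu_i}^2$, where $\mu_i$ is the centroid of $P_i$. Unsquared distances, and all powers $0<z\le2$, are also covered, because the metric $\norm{x-y}^{z/2}$ is again Euclidean~\cite{Schoenberg38}. The same holds for distances defined by a positive semidefinite kernel. Both transformations may raise the ambient dimension to $n-1$, even for points in the plane.

We measure intrinsic dimension by the \emph{doubling dimension}~\cite{GKL03}. It is at most $D$ if, for every $r>0$, each ball of radius $r$ in $X$ is contained in a union of $2^D$ balls of radius $r/2$. The \emph{aspect ratio} of $X$ is $\diam(X)/\delta$, where $\delta$ is the least positive distance in $X$. Throughout, $D\ge1$ and $\Delta\ge2$ are upper bounds on these two parameters.

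\paragraph{Dimension reduction.}
A Gaussian map into $O(\eps^{-2}\log(k/\eps))$ dimensions preserves the $k$-means cost of all partitions within $1\pm\eps$~\cite{MMR19}. Dallal and Krauthgamer~\cite{DK26} recently proved an analogue for min-sum clustering of doubling sets, with target dimension $O(\eps^{-2}(D\log(1/\eps)+\log k+\log\log n))$. As they observe, such a result lets an algorithm that is exponential in the dimension run in the reduced dimension. The running time is then exponential in $1/\eps$, so this route gives nothing for the exact problem.

\paragraph{Exact algorithms.}
Inaba, Katoh and Imai~\cite{IKI94} solved $k$-means, and min-sum clustering with squared distances, in time $n^{O(kd)}$. For unbounded $d$, already $2$-means is NP-hard~\cite{ADHP09}. Can the ambient dimension in their theorem be replaced by the doubling dimension? Their method enumerates the partitions induced by Voronoi diagrams, and it does not extend. For example, the set $\{2^je_j:j\le n\}$ has constant doubling dimension, yet each of its $2^n$ subsets is cut off by a hyperplane.

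\subsection{Our Results}

A Gaussian JL map $f:\R^d\to\R^t$ is multiplication by a matrix of independent $N(0,1/t)$ entries. Our first result says that the images of the optimal centroids under such a map, known to modest precision, determine the optimal partition. The target dimension involves no accuracy parameter.

\begin{theorem}[Lossless Dimension Reduction]\label{thm:lossless}
Let $X\subseteq\R^d$ have doubling dimension at most $D$ and aspect ratio at most $\Delta$. Let $f:\R^d\to\R^t$ be a Gaussian JL map with $t\ge(2^Dk)^c\log\Delta$, for a sufficiently large constant $c$. With probability at least $4/5$, the following holds for all positive cluster sizes $s=(s_1,\ldots,s_k)$, all $\lambda\in[1/n,1]^k$, and every partition $\calP$ that minimizes $\cost_\lambda$ among the partitions with sizes $s$.

Given $X,f,s,\lambda$, and each of the projected centroids $f(\mu_1),\ldots,f(\mu_k)$ of $\calP$ up to error $\delta/(8n^{3/2})$, one can compute $\calP$, up to exchanging copies of a point, in time $\poly(n,d,t,\log\Delta)$.
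\end{theorem}

The reconstruction reads the original points, and we do not claim that an optimal partition of $f(X)$ is optimal for $X$. What the theorem reduces is the dimension of the search space: it suffices to try all values of $kt$ numbers on a grid. For $k$-means we can also remove the aspect ratio, which gives our main algorithmic result. Running times below omit a factor $\poly(d)$.

\begin{theorem}[$k$-Means on Doubling Sets]\label{thm:kmeans}
Let $X\subseteq\R^d$ have $n$ points and doubling dimension at most $D$. For some $a=(2^Dk)^{O(1)}$, there are randomized algorithms that, with probability at least $4/5$, compute
\begin{enumerate}
\item an optimal $k$-means partition in time $n^{a\log n}$;
\item a $(1+\eps)$-approximate $k$-means partition in time $n^{O(k)}(1/\eps)^{a\log(1/\eps)}$, for any $0<\eps\le1/2$.
\end{enumerate}
\end{theorem}

Without the doubling assumption, the dependence on $\eps$ is conditionally at least $2^{(k/\eps)^{1-o(1)}}$~\cite{CKSS26}. With it, the logarithms in our exponents are necessary, and so is the exponential dependence of $a$ on $D$. Hence the doubling dimension can replace the ambient dimension in~\cite{IKI94}, at the price of exactly one logarithmic factor in the exponent.

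\begin{theorem}[Lower Bound]\label{thm:lower}
Assume the randomized Exponential Time Hypothesis (ETH). There are constants $c,D_0>0$ such that for every $D\ge D_0$, no randomized algorithm for $2$-means on multisets of doubling dimension at most $D$ finds an optimal partition in time $n^{c2^D\log n}$, or a $(1+\eps)$-approximate partition in time $\poly(n)(1/\eps)^{c2^D\log(1/\eps)}$ when $\eps$ is part of the input. This holds even if $d\le n$ and all coordinates are integers of magnitude $\poly(n)$.
\end{theorem}

The hard instances use new directions at every distance scale, which smooth data cannot do. To express this, let
\[
  \calS(X)=\Bigl\{\frac{x-y}{\norm{x-y}}:\ x,y\in X,\ x\neq y\Bigr\},
\]
and call $\E\max_{u\in\calS(X)}\ip gu$, for a standard Gaussian vector $g$, the \emph{secant width} of $X$. It is at most $\sqrt d$. It is also bounded, independently of $n$ and $d$, for points on a smooth surface of bounded dimension, size and distortion (Lemma~\ref{lem:patch}).

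\begin{theorem}[$k$-Means for Bounded Secant Width]\label{thm:secant}
Fix $k$ and $\omega\ge1$. On inputs of secant width at most $\omega$, an optimal $k$-means partition can be computed deterministically in time $\poly(n)$. If the points have real weights, each at least $1$ and with total $N$, the time is $\poly(N)$.
\end{theorem}

This applies to the Gaussian kernel $\kappa(x,y)=\exp(-\norm{x-y}^2/2\sigma^2)$, although its feature space is infinite-dimensional. Write $\kappa(A,B)=\sum_{x\in A,y\in B}\kappa(x,y)$, including the terms with $x=y$. Kernel $k$-means is $k$-means in the feature space of $\kappa$. Normalized cut~\cite{SM00}, the objective that spectral clustering relaxes, asks for a partition into $k$ nonempty parts that minimizes $\Ncut(\calP)=\sum_i\kappa(P_i,X\setminus P_i)/\kappa(P_i,X)$.

\begin{corollary}[Gaussian Kernels]\label{cor:kernel}
Fix $k$, $p$ and $R$. For $n\ge k$ distinct points in $\R^p$ with diameter at most $R\sigma$, both kernel $k$-means and normalized cut can be solved exactly in deterministic polynomial time, on a real RAM that is given the kernel matrix.
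\end{corollary}

Finally, Theorem~\ref{thm:lossless} applies directly to min-sum objectives, with any power of the distance up to $2$ and with constraints on the sizes.

\begin{corollary}[Min-Sum Objectives]\label{cor:minsum}
Fix $k$, $D$ and $0<z\le2$, and let $X\subseteq\R^d$ have doubling dimension at most $D$ and aspect ratio at most $\Delta$. The objective $\sum_i\sum_{\{x,y\}\subseteq P_i}\norm{x-y}^z$ can be minimized exactly, with or without prescribed cluster sizes, in randomized time $(n\Delta)^{O(\log\Delta)}$. If the cost of each cluster is divided by its size and the sizes are free, the time is $n^{O(\log n)}$ for every $\Delta$.
\end{corollary}

\subsection{Related Work}

When $k$ is part of the input, $k$-means is NP-hard in the plane~\cite{MNV12}. The dependence on $k$ of exact algorithms in fixed ambient dimension is studied in~\cite{Exact26}. In arbitrary dimension, $2$-means can be solved in time $O(1.7297^n)$~\cite{AKP24}, and $k$-means can be $(1+\eps)$-approximated in time $\poly(n,d)+2^{\tilde O(k/\eps)}$~\cite{FMS07}.

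For $k$-means in doubling metrics there are approximation schemes for arbitrary $k$~\cite{FRS16,CFS18}, and exact algorithms for stable instances~\cite{FKS18}. In those works the centers also lie in the doubling space. Our centers range over the convex hull of $X$, which need not be doubling. We know of no earlier exact algorithm for this setting that benefits from the doubling dimension.

For min-sum clustering, approximation schemes are known for small $k$, both in general metrics~\cite{KLRSZ26} and for squared Euclidean distances~\cite{KLRSZ24}. The case $k=2$ can be solved exactly in tree metrics~\cite{KLS12}. Our starting point is the work of Dallal and Krauthgamer~\cite{DK26}. From it we take the use of nets at logarithmically many scales around a reference point, and the device of moving points to such nets, which goes back to~\cite{HM04}. Our hard instances, like theirs, combine points of high multiplicity with orthogonal directions at geometrically growing scales. Gaussian projections of doubling sets were analyzed earlier in~\cite{IN07,NSIZ21}, and projections of the secants of a manifold in~\cite{BW09}.

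Our reconstruction procedure has the form of iterative hard thresholding and projected gradient descent in compressed sensing~\cite{BD09,ORS18}. Its rounding step is the size-constrained assignment step of Lloyd's algorithm~\cite{BBD00}. In compressed sensing, the signal is assumed to lie in a set of low complexity, such as the sparse vectors. Here we derive the required low complexity from the optimality of the partition.

\subsection{Technical Overview}

Fix the cluster sizes. Then \eqref{eq:objective} has the form $L(\calP)-\norm{V(\calP)}^2$, where $L$ is a sum of one term per point and $V$ lists the scaled sums of the $k$ clusters. Given an estimate $W$ of $V(\calP)$ for an optimal $\calP$, we replace the quadratic term by its linearization at $W$ and solve the resulting assignment problem. Call the solution $\calQ$.

The first observation is that the mistakes of $\calQ$ cannot hide by cancellation. Take any subset of the mistakes that preserves the cluster sizes, and let $u$ be its effect on $V$. Making these mistakes cannot improve $\calP$, and undoing them cannot improve $\calQ$. Together, the two facts give $\norm u^2\le2\ip{W-V(\calP)}u$. We therefore measure the error of $\calQ$ by the largest $\norm u$ over all such subsets.

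The second observation is geometric. Suppose that the vectors $y-c$, for some points $y$ of a doubling set, have all their subset sums of norm at most $1$. At each distance scale, a constant fraction of these vectors point in nearly the same direction, so their total length at that scale is $O(1)$. A random-sign argument shows more: the squares of these totals add up to $O(1)$ over all scales. It follows that the set of all normalized error vectors has Gaussian width $O(\sqrt{\log\Delta})$, although it may have exponentially many elements.

A Gaussian map into $O(\log\Delta)$ dimensions preserves the inner products on this set up to a small constant. So if we know $f(V(\calP))$, we can correct $V(\calQ)$ by the observed discrepancy and solve the assignment problem again, and the error drops by a constant factor. Repeating this step turns a map of constant accuracy into an exact solution.

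For $k$-means, each cluster is sensitive to only $O(\log(k/\eps))$ scales around its own radius. We move the points separately for each cluster so that the other scales disappear. An optimal $k$-means partition has an inverse-polynomial margin, so $\eps=1/\poly(n)$ suffices to recover it exactly.

For the lower bound, we place one circle at each of $\Theta(\log n)$ scales. Each circle can be halved in $n^{\Omega(1)}$ equally good ways, and a small perturbation makes these choices encode a clique problem.

\subsection{Conclusions}

For fixed $k$, exact $k$-means takes polynomial time when the secant width is bounded. When only the doubling dimension is bounded, it takes time $n^{\Theta(\log n)}$ under randomized ETH. The exponents we obtain are large, and we have not optimized their dependence on $k$. Our proofs rely on the quadratic form of \eqref{eq:objective}, and we leave open whether Euclidean $k$-median behaves in the same way.

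\section{Preliminaries}

Copies of a point in a multiset are separate elements, and $\Sigma A$ denotes the sum of the vectors in $A$. Logarithms are binary. Algorithms are described on a real RAM, and they are given the bound $D$ or $\omega$. Remark~\ref{rem:bits} discusses bit complexity.

\subsection{Nets and Doubling Sets}

An \emph{$r$-net} of a set is a maximal subset whose pairwise distances exceed $r$. Every point of the set is within distance $r$ of the net.

\begin{lemma}[Covering Property]\label{lem:cover}
If $X$ has doubling dimension at most $D$ and $0<r\le R$, then every subset of $X$ of diameter at most $R$ can be partitioned into at most $(4R/r)^D$ sets of diameter at most $r$.
\end{lemma}

\begin{proof}
The subset lies in a ball of radius $R$. Halve the radius $\lceil\log(2R/r)\rceil$ times.
\end{proof}

We call a multiset \emph{$D$-coverable} if it satisfies the conclusion of Lemma~\ref{lem:cover}. This property survives deleting points, repeating points, scaling and translating.

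\subsection{Gaussian Width and JL Maps}

The \emph{Gaussian width} of a bounded set $T\subseteq\R^d$ is $\gw(T)=\E\sup_{u\in T}\ip gu$, where $g\sim N(0,I_d)$. Passing to the convex hull does not change it. The following facts are Dudley's inequality, Sudakov's inequality, and two consequences of Gaussian concentration.

\begin{lemma}[Width Estimates {\cite{Vershynin18}}]\label{lem:width}
Let $T,T_1,\ldots,T_m$ be subsets of the unit ball of $\R^d$.
\begin{enumerate}
\item[(a)] If $B\ge2$ and $T$ is covered by $(B/\eps)^p$ balls of radius $\eps$ for every $0<\eps\le1$, then $\gw(T)=O(\sqrt{p\log B})$.
\item[(b)] Every $\eps$-net of $T$ has size $2^{O(\gw(T)^2/\eps^2)}$.
\item[(c)] $\E\,(\sup_{u\in T}\ip gu)^2\le\gw(T)^2+O(1)$.
\item[(d)] $\gw(T_1\cup\cdots\cup T_m)\le\max_i\gw(T_i)+O(\sqrt{\log m})$.
\end{enumerate}
\end{lemma}

\begin{lemma}[Matrix Deviation {\cite{LMPV17}}]\label{lem:deviation}
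Let $T=-T$ be a bounded subset of $\R^d$, and let $f:\R^d\to\R^t$ be a Gaussian JL map. Then
\[
  \E\sup_{u\in T}\bigl|\norm{fu}-\norm u\bigr|=O\bigl(\gw(T)/\sqrt t\bigr).
\]
The same holds if the entries of $f$ are independent and uniform in $\{\pm1/\sqrt t\}$.
\end{lemma}

\section{Lossless Dimension Reduction}

In this section we prove Theorem~\ref{thm:lossless} and Corollary~\ref{cor:minsum}. We first show that reconstruction succeeds whenever $f$ preserves the inner products on a certain set, and then bound the Gaussian width of that set.

\subsection{Exchanges and the Reconstruction Procedure}

\begin{definition}[Exchange set]
Let $Y$ be a finite multiset in $\R^d$. For disjoint $A,B\subseteq Y$ with $|A|=|B|$, let
\[
  m(A,B)=\max\bigl\{\norm{\Sigma A'-\Sigma B'}:\ A'\subseteq A,\ B'\subseteq B,\ |A'|=|B'|\bigr\}.
\]
The \emph{exchange set} $K(Y)$ consists of $0$ and all vectors $(\Sigma A-\Sigma B)/m(A,B)$ with $m(A,B)>0$. A linear map $f$ is \emph{accurate} for $Y$ if
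\[
  \forall u,v\in K(Y),\qquad\bigl|\ip{fu}{fv}-\ip uv\bigr|\le\frac1{8k^5}.
\]
\end{definition}

The set $K(Y)$ is symmetric and lies in the unit ball, and it is unchanged when $Y$ is scaled or translated. It contains $\calS(Y)$, so an accurate map at most doubles each distance in $Y$. By bilinearity, the accuracy condition extends to all $u,v\in\conv K(Y)$.

\begin{lemma}[Accurate Maps]\label{lem:accurate}
Suppose that $\gw(K(Y_i))\le\gamma$ for $i=1,\ldots,k$, where $\gamma\ge1$. If $t\ge ck^{11}\gamma^2$ for a large enough constant $c$, then with probability at least $4/5$ a Gaussian JL map into $\R^t$ is accurate for all of $Y_1,\ldots,Y_k$.
\end{lemma}

\begin{proof}
Let $K=\bigcup_iK(Y_i)$ and $T=K+K$. By Lemma~\ref{lem:width}(d), $\gw(T)=O(\gamma\sqrt k)$. By Lemma~\ref{lem:deviation} and Markov's inequality, with probability at least $4/5$ the map changes the norm of every vector in $T$ by at most $\theta=1/(20k^5)$. These vectors have norm at most $2$, so their squared norms change by at most $5\theta$. Now apply the identity $4\ip uv=\norm{u+v}^2-\norm{u-v}^2$.
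\end{proof}

It will be useful to let each cluster see its own version of the points. A \emph{quadratic instance} on $X$ consists of positive sizes $s_1,\ldots,s_k$ summing to $n$, assignment costs $\ell_i:X\to\R$, and feature maps $\phi_i:X\to\R^d$. In this subsection, all partitions have the given sizes. The objective is
\begin{equation}\label{eq:quadratic}
  F(\calP)=L(\calP)-\norm{V(\calP)}^2,\qquad
  L(\calP)=\sum_{i}\sum_{x\in P_i}\ell_i(x),\qquad
  V(\calP)=\Bigl(\sum_{x\in P_i}\phi_i(x)\Bigr)_{i\in[k]} .
\end{equation}
Here $V(\calP)\in(\R^d)^k$ carries the Euclidean norm, and $f$ acts on such vectors block by block. We say that $f$ is accurate for the instance if it is accurate for each multiset $\phi_i(X)$.

\begin{definition}[Hybrid]
A \emph{hybrid} of two partitions $\calP,\calQ$ is a partition $\calH$, with the same sizes, in which every point has either its label in $\calP$ or its label in $\calQ$. Let
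\[
  M(\calP,\calQ)=\max\bigl\{\norm{V(\calH)-V(\calP)}:\ \calH\text{ is a hybrid of }\calP,\calQ\bigr\}.
\]
\end{definition}

Note that $\calQ$ is itself a hybrid of $\calP,\calQ$.

\begin{lemma}[Cycle Decomposition]\label{lem:cycles}
Let $\calH$ be a hybrid of $\calP,\calQ$. For every $i$, the $i$-th block of $V(\calH)-V(\calP)$ lies in $k^2M(\calP,\calQ)\cdot\conv K(\phi_i(X))$.
\end{lemma}

\begin{proof}
Form a directed multigraph on $[k]$ with one arc for each point whose labels in $\calP$ and $\calH$ differ, directed from the former label to the latter. Since the sizes agree, every vertex has equal in-degree and out-degree. As long as arcs remain, choose a simple directed cycle and remove as many arc-disjoint copies of it as possible. Call the removed arcs a \emph{bundle}. Each bundle exhausts the arcs of some ordered pair of vertices, so there are at most $k^2$ bundles.

Consider a bundle through $i$. Let $A$ and $B$ be the $\phi_i$-images of its points that enter and leave $i$, so that $|A|=|B|$. Take $A'\subseteq A$ and $B'\subseteq B$ of a common size $q$. Starting from $\calP$, move the corresponding points, together with any $q$ points of the bundle on each other arc of the cycle. The result is a hybrid of $\calP,\calQ$, and the $i$-th block of $V$ has changed by $\Sigma A'-\Sigma B'$. Hence $m(A,B)\le M(\calP,\calQ)$, and the contribution $\Sigma A-\Sigma B$ of the bundle lies in $M(\calP,\calQ)\cdot\conv K(\phi_i(X))$. Summing over the bundles proves the lemma.
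\end{proof}

For $W\in(\R^d)^k$, let $\mathrm{Assign}(W)$ be a partition $\calQ$ that minimizes $L(\calQ)-2\ip W{V(\calQ)}$, with ties broken arbitrarily. This expression has one term per point. It can therefore be minimized in polynomial time, as a minimum-cost perfect matching between the points and $n$ slots, of which $s_i$ belong to cluster $i$.

\begin{lemma}[Assignment Step]\label{lem:assign}
Suppose that $F(\calP)\le\min F+\zeta^2$, and let $\calQ=\mathrm{Assign}(W)$. For every hybrid $\calH$ of $\calP,\calQ$, the vector $u=V(\calH)-V(\calP)$ satisfies
\[
  \norm u^2\le2\ip{W-V(\calP)}u+\zeta^2 .
\]
\end{lemma}

\begin{proof}
Expanding $F(\calH)\ge F(\calP)-\zeta^2$ gives
\[
  L(\calH)-L(\calP)\ge2\ip{V(\calP)}u+\norm u^2-\zeta^2 .
\]
Let $\calH'$ make the opposite choice from $\calH$ at every point whose labels in $\calP$ and $\calQ$ differ. Every quantity with one term per point has the same total on $\calH,\calH'$ as on $\calP,\calQ$. Thus $\calH'$ has the prescribed sizes, $V(\calQ)-V(\calH')=u$, and $L(\calQ)-L(\calH')=L(\calH)-L(\calP)$. Comparing $\calQ$ with $\calH'$ in the definition of $\mathrm{Assign}(W)$ gives $L(\calH)-L(\calP)\le2\ip Wu$. Combine the two inequalities.
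\end{proof}

\paragraph{The procedure.}
Given $b\in(\R^t)^k$, start from any partition $\calQ_0$ and iterate
\begin{equation}\label{eq:iteration}
  \calQ_{r+1}=\mathrm{Assign}\Bigl(V(\calQ_r)+f^{\top}\bigl(b-fV(\calQ_r)\bigr)\Bigr).
\end{equation}

\begin{lemma}[Reconstruction]\label{lem:reconstruct}
Let $f$ be accurate for a quadratic instance, let $\rho=\max_is_i\diam(\phi_i(X))$, and let $\zeta>0$. Suppose that $F(\calP)\le\min F+\zeta^2$ and $\norm{b-fV(\calP)}\le\zeta$. Then $M(\calP,\calQ_r)\le7\zeta$ for every $r\ge\log(2+k\rho/\zeta)$.
\end{lemma}

\begin{proof}
Write $M_r=M(\calP,\calQ_r)$, $v=V(\calQ_r)-V(\calP)$ and $e=b-fV(\calP)$. The argument $W$ of $\mathrm{Assign}$ in \eqref{eq:iteration} satisfies
\[
  W-V(\calP)=(I-f^\top f)v+f^\top e .
\]
Choose a hybrid $\calH$ of $\calP,\calQ_{r+1}$ for which $u=V(\calH)-V(\calP)$ has norm $M_{r+1}$. Apply Lemma~\ref{lem:cycles} to $u$ and $v$, and use accuracy in each of the $k$ blocks. This gives
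\[
  \bigl|\ip vu-\ip{fv}{fu}\bigr|\le k\cdot\frac{k^2M_r\cdot k^2M_{r+1}}{8k^5}=\frac{M_rM_{r+1}}8 .
\]
In the same way $\norm{fu}^2\le\frac98M_{r+1}^2$, so $\norm{fu}\le\frac32M_{r+1}$. By Lemma~\ref{lem:assign},
\[
  M_{r+1}^2\le2\bigl(\ip vu-\ip{fv}{fu}\bigr)+2\ip e{fu}+\zeta^2
  \le\tfrac14M_rM_{r+1}+3\zeta M_{r+1}+\zeta^2 .
\]
If $M_{r+1}>\zeta$, dividing by $M_{r+1}$ yields $M_{r+1}\le M_r/4+4\zeta$. This bound is trivial if $M_{r+1}\le\zeta$. Since $M_0\le k\rho$, we conclude that $M_r\le4^{-r}k\rho+16\zeta/3$, which is at most $7\zeta$ for the stated $r$.
\end{proof}

\subsection{Upper Bound for Doubling Dimension}

\begin{lemma}[Width of the Exchange Set]\label{lem:doubling}
If $Y$ is $D$-coverable and has aspect ratio at most $\Delta$, then $\gw(K(Y))\le2^{O(D)}\sqrt{\log\Delta}$.
\end{lemma}

\begin{proof}
Let $\Lambda=32^D$. For $c\in\R^d$, the \emph{shell} of radius $r$ around $c$ consists of the points $y$ with $r/2<\norm{y-c}\le r$. If $Z\subseteq Y$ lies in this shell, it splits into at most $\Lambda$ parts of diameter at most $r/4$. The centroid of a part is within $r/4$ of each of its points, and hence at distance at least $r/4$ from $c$. The largest part $Z'$ therefore satisfies
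\begin{equation}\label{eq:shell}
  \Bigl\lVert\sum_{y\in Z'}(y-c)\Bigr\rVert\ge\frac{|Z|\,r}{4\Lambda}.
\end{equation}

\emph{Choosing a center.}
Fix disjoint $A,B\subseteq Y$ of equal size with $m=m(A,B)>0$. Let $U=A\cup B$, and let $c_0$ be the centroid of $B$. For $A'\subseteq A$, averaging $\Sigma A'-\Sigma B'$ over all $B'\subseteq B$ of size $|A'|$ gives $\norm{\sum_{y\in A'}(y-c_0)}\le m$. For $B'\subseteq B$, comparing with any $A'\subseteq A$ of the same size then gives $\norm{\sum_{y\in B'}(y-c_0)}\le2m$. So every subset sum of the vectors $y-c_0$, $y\in U$, has norm at most $3m$.

Let $c$ be a point of $U$ nearest to $c_0$, and let $r_*=\norm{c-c_0}$. If $r_*>0$, the shells of radii $2^jr_*$, $j\ge0$, around $c_0$ cover $U$. By \eqref{eq:shell}, the $j$-th of them contains at most $12\Lambda m/(2^jr_*)$ points of $U$. Hence $|U|r_*\le24\Lambda m$, which also holds if $r_*=0$. It follows that
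\begin{equation}\label{eq:subsums}
  \forall U'\subseteq U,\qquad\Bigl\lVert\sum_{y\in U'}(y-c)\Bigr\rVert\le3m+24\Lambda m\le25\Lambda m .
\end{equation}

\emph{Summing over scales.}
Let $\delta$ be the least positive distance in $Y$, and let $r_j=2^j\delta$ for $0\le j\le\lceil\log\Delta\rceil$. The shells with these radii around $c$ cover all of $U$ except the copies of $c$. Let $q_j$ be the number of points of $U$ in shell $j$. By \eqref{eq:shell}, some of these points have vectors $y-c$ whose sum $v_j$ has norm at least $q_jr_j/(4\Lambda)$. Any signed sum $\sum_j\pm v_j$ is a difference of two sums as in \eqref{eq:subsums}. Averaging over independent uniform signs,
\begin{equation}\label{eq:squares}
  \sum_j(q_jr_j)^2\le(4\Lambda)^2\sum_j\norm{v_j}^2
  =(4\Lambda)^2\,\E\Bigl\lVert\sum_j\pm v_j\Bigr\rVert^2\le(200\Lambda^2m)^2 .
\end{equation}

\emph{Bounding the width.}
For a standard Gaussian vector $g$, define
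\[
  G_{c,j}=\max\bigl\{|\ip g{y-c}|/r_j:\ y\in Y,\ \norm{y-c}\le r_j\bigr\}.
\]
The vectors $\pm(y-c)/r_j$ in this maximum are covered by $2(8/\eps)^D$ balls of radius $\eps$. By Lemma~\ref{lem:width}(a) and (c), $\E G_{c,j}^2=O(D)$. Using $|A|=|B|$, the Cauchy--Schwarz inequality and \eqref{eq:squares},
\[
  \frac{\ip g{\Sigma A-\Sigma B}}m\le\frac1m\sum_{y\in U}|\ip g{y-c}|
  \le\frac1m\sum_jq_jr_jG_{c,j}\le200\Lambda^2\Bigl(\sum_jG_{c,j}^2\Bigr)^{1/2}.
\]
The right-hand side depends on $A,B$ only through the location $c$. Thus the elements of $K(Y)$ with a given center $c$ form a set of width $O(\Lambda^2\sqrt{D\log\Delta})$. By the covering property, $Y$ has at most $(8\Delta)^D$ distinct locations. Since $K(Y)$ lies in the unit ball, Lemma~\ref{lem:width}(d) shows that the union over $c$ adds only $O(\sqrt{D\log\Delta})$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lossless}]
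By Lemmas~\ref{lem:accurate} and~\ref{lem:doubling}, $f$ is accurate for $X$ with probability at least $4/5$. Assume that it is, and fix $s$, $\lambda$ and $\calP$. The identity
\[
  \sum_{\{x,y\}\subseteq P_i}\norm{x-y}^2=s_i\sum_{x\in P_i}\norm x^2-\norm{\Sigma P_i}^2
\]
shows that $\cost_\lambda$ is the objective of the quadratic instance with $\ell_i(x)=\lambda_is_i\norm x^2$ and $\phi_i(x)=\sqrt{\lambda_i}\,x$. The map $f$ is accurate for this instance, since $K(\phi_i(X))=K(X)$.

Let $\zeta=\delta/(8\sqrt n)$. The $i$-th block of $V(\calP)$ is $\sqrt{\lambda_i}\,s_i\mu_i$, and $\sum_i\lambda_is_i^2\le n^2$. So the given approximations yield a vector $b$ with $\norm{b-fV(\calP)}\le\zeta$. By Lemma~\ref{lem:reconstruct}, $O(\log(n\Delta))$ iterations produce a partition $\calQ$ with $M(\calP,\calQ)<\delta/\sqrt n$.

Decompose the differences between $\calP$ and $\calQ$ into simple cycles, as in Lemma~\ref{lem:cycles}. If some cycle contained points at two different locations, then performing this cycle alone would replace a point of some cluster $i$ by a point at distance at least $\delta$. That would give $M(\calP,\calQ)\ge\sqrt{\lambda_i}\,\delta\ge\delta/\sqrt n$, a contradiction. Hence every cycle only exchanges copies of one point.
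\end{proof}

\subsection{Upper Bound for Secant Width}

\begin{lemma}[A Deterministic Map]\label{lem:secant}
Let $X$ have secant width at most $\omega$. In polynomial time one can deterministically compute a map $f:\R^d\to\R^t$, with $t$ bounded by a function of $k$ and $\omega$, that is accurate for every multiset $Y$ of points from $X$.
\end{lemma}

\begin{proof}
Take a $\frac12$-net of $\calS(X)$, and let $\Lambda$ be its size. Given disjoint $A,B\subseteq Y$ of equal size, match $A$ to $B$ arbitrarily. Group the nonzero differences $x-y$ of matched pairs according to the net point nearest to their direction. Each difference in the group of a net point $e$ satisfies $\ip e{x-y}\ge\norm{x-y}/2$. The differences in this group sum to a vector of norm at most $m(A,B)$, so their total length is at most $2m(A,B)$. Summing over the groups gives $K(Y)\subseteq2\Lambda\conv\calS(X)$.

Let $\Pi$ be the orthogonal projection onto the span of an $\eps_0$-net of $\calS(X)$, where $\eps_0=1/(6\Lambda k^3)$. Let $f$ be $\Pi$ written in an orthonormal basis of its range. Every $u\in K(Y)$ has $\norm{(I-\Pi)u}\le2\Lambda\eps_0$. Hence for $u,v\in K(Y)$,
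\[
  \bigl|\ip uv-\ip{fu}{fv}\bigr|=\bigl|\ip{(I-\Pi)u}{(I-\Pi)v}\bigr|\le(2\Lambda\eps_0)^2\le\frac1{8k^5}.
\]
By Lemma~\ref{lem:width}(b), the sizes of both nets are bounded in terms of $k$ and $\omega$.
\end{proof}

\subsection{Generalization to Power \texorpdfstring{$z$}{z}}

\begin{proof}[Proof of Corollary~\ref{cor:minsum}]
By Schoenberg's theorem~\cite{Schoenberg38}, the metric $\norm{x-y}^{z/2}$ on $X$ embeds isometrically into $\R^n$, and coordinates can be computed from its Gram matrix. The image has doubling dimension at most $\lceil2/z\rceil D$ and aspect ratio at most $\Delta$. We may therefore assume that $z=2$. The normalized objective is then $k$-means, and the last claim follows from Theorem~\ref{thm:kmeans}, which is proved in the next section.

For the first claim, translate $X$ so that it contains the origin, and take $\lambda_i=1$ and $t=O(\log\Delta)$. If $f$ is accurate, every projected centroid has norm at most $2\diam(X)$. A grid with $(n\Delta)^{O(kt)}$ points thus contains an approximation to $(f(\mu_1),\ldots,f(\mu_k))$ of the quality required by Theorem~\ref{thm:lossless}. Run the reconstruction for every grid point and every permitted size vector, omitting empty clusters, and return the cheapest result.
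\end{proof}

\section{Algorithms for \texorpdfstring{$k$}{k}-Means}

In this section $\cost$ denotes the $k$-means cost, and $\OPT$ is its minimum. We assume that $X$ has more than $k$ distinct points, as otherwise the problem is trivial. Then $\OPT>0$, and all parts of an optimal partition are nonempty.

\subsection{A Short List of Candidate Centers}

\begin{lemma}[Candidate Centers]\label{lem:list}
Let $X$ be $D$-coverable and let $0<\eps\le1/2$. For some $t=(2^Dk)^{O(1)}\log(1/\eps)$, a randomized algorithm with running time $n^{O(k)}(kt/\eps)^{O(kt)}$ outputs a list of $k$-tuples of centers with the following property. Let $\calP$ be any fixed partition into $k$ nonempty parts, with centroids $\mu_i$ and $\cost(\calP)\le(1+\eps)\OPT$. With probability at least $4/5$, some tuple $(c_1,\ldots,c_k)$ in the list satisfies
\[
  \sum_i|P_i|\,\norm{c_i-\mu_i}^2\le4000\,\eps\,\OPT .
\]
If $X$ instead has secant width at most $\omega$, the same holds deterministically, with $t$ bounded by a function of $k$ and $\omega$.
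\end{lemma}

\begin{proof}
Let $s_i=|P_i|$, and let $z_i$ be a point of $P_i$ nearest to $\mu_i$. The algorithm tries all of the at most $n^{2k}$ possibilities for these values, and we analyze the correct one. For a partition $\calQ$ with sizes $s$, define
\[
  E_i(\calQ)=\sum_{x\in Q_i}\norm{x-z_i}^2,\qquad
  E(\calQ)=\sum_iE_i(\calQ),\qquad
  V^*(\calQ)=\Bigl(\frac1{\sqrt{s_i}}\sum_{x\in Q_i}(x-z_i)\Bigr)_{i\in[k]} .
\]
Then $\cost(\calQ)=E(\calQ)-\norm{V^*(\calQ)}^2$, and in particular $\norm{V^*(\calQ)}\le\sqrt{E(\calQ)}$. By the choice of the points $z_i$, we have $E(\calP)\le2\cost(\calP)\le4\OPT$. The number $\sum_x\min_i\norm{x-z_i}^2$ is at least $\OPT$ and at most $E(\calQ)$ for every $\calQ$. Scale $X$ so that this number equals $1$. Then
\[
  \tfrac14\le\OPT\le1,\qquad E(\calP)\le4,\qquad E(\calQ)\ge1\ \text{ for all }\calQ .
\]

\emph{Moving the points.}
Let $\eta=\eps^3/(48k)$ and $r_i=1/\sqrt{s_i}$. For each $i$, take the points of $X$ within distance $r_i/\eta$ of $z_i$, and build an $\eta r_i$-net of them that contains $z_i$. Let $\pi_i$ map each of these points to a nearest net point, and map all other points to $z_i$. Consider the quadratic instance with
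\[
  \phi_i(x)=\frac{\pi_i(x)-z_i}{\sqrt{s_i}},\qquad \ell_i(x)=(1+2\eps)\norm{x-z_i}^2 ,
\]
whose objective is $F=(1+2\eps)E-\norm V^2$. Each $\phi_i(X)$ is a scaled translate of a multiset of points from $X$, and it is either a single location or has aspect ratio at most $2/\eta^2$. In the doubling case, Lemmas~\ref{lem:accurate} and~\ref{lem:doubling} give an accurate map $f$ with the stated $t$, with probability at least $4/5$. In the other case, Lemma~\ref{lem:secant} gives one.

\emph{The partition $\calP$ remains nearly optimal.}
Every $x\in X$ satisfies
\[
  \norm{x-\pi_i(x)}\le\eta r_i+\frac\eta{r_i}\norm{x-z_i}^2
  \qquad\text{and}\qquad
  \norm{\pi_i(x)-z_i}\le\norm{x-z_i}+\eta r_i .
\]
Sum over $x\in Q_i$ and divide by $\sqrt{s_i}$. The $i$-th block of $V(\calQ)-V^*(\calQ)$ then has norm at most $\eta+\eta E_i(\calQ)$. By Cauchy--Schwarz, the $i$-th block of $V(\calQ)$ has norm at most $\sqrt{E_i(\calQ)}+\eta$. Using $E(\calQ)\ge1$, we obtain
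\begin{equation}\label{eq:movement}
  \norm{V(\calQ)-V^*(\calQ)}\le2k\eta E(\calQ),\qquad
  \norm{V(\calQ)}^2\le(1+k\eta)^2E(\calQ)\le(1+\eps)E(\calQ).
\end{equation}
If $E(\calQ)>4/\eps$, the second bound gives $F(\calQ)\ge\eps E(\calQ)>\OPT$. If $E(\calQ)\le4/\eps$, then
\[
  \Bigl|\norm{V(\calQ)}^2-\norm{V^*(\calQ)}^2\Bigr|\le2k\eta E(\calQ)\cdot3\sqrt{E(\calQ)}\le48k\eta\,\eps^{-3/2}\le\eps ,
\]
and so $F(\calQ)\ge\cost(\calQ)-\eps$. Thus $\min F\ge\OPT-\eps$. The last display also applies to $\calP$, and it gives $F(\calP)\le\cost(\calP)+8\eps+\eps\le\OPT+10\eps$. Therefore $F(\calP)\le\min F+\zeta^2$ for $\zeta=4\sqrt\eps$.

\emph{Enumeration.}
The multiset $\phi_i(X)$ contains $0$ and lies in the ball of radius $1/(\eta s_i)$ around it. Hence each block of $fV(\calP)$ has norm at most $2/\eta$, and the parameter $\rho$ of Lemma~\ref{lem:reconstruct} is at most $2/\eta$. Let $b$ range over a grid of spacing $\zeta/\sqrt{kt}$ in $[-2/\eta,2/\eta]^{kt}$, which has $(kt/\eps)^{O(kt)}$ points. For each $b$, run \eqref{eq:iteration} for $O(\log(k/\eps))$ rounds to obtain a partition $\calQ$, and output the centers $c_i=z_i+V(\calQ)_i/\sqrt{s_i}$.

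Some grid point is within $\zeta$ of $fV(\calP)$. For this point, Lemma~\ref{lem:reconstruct} and \eqref{eq:movement} give $\norm{V(\calQ)-V^*(\calP)}\le7\zeta+8k\eta\le29\sqrt\eps$. Since $\mu_i=z_i+V^*(\calP)_i/\sqrt{s_i}$,
\[
  \sum_is_i\norm{c_i-\mu_i}^2=\norm{V(\calQ)-V^*(\calP)}^2\le841\eps\le4000\,\eps\,\OPT .\qedhere
\]
\end{proof}

\subsection{From Approximate Centers to the Exact Partition}

We now allow weights $w_x\ge1$ with total $N$. The cost is $\sum_i\sum_{x\in P_i}w_x\norm{x-\mu_i}^2$, where $\mu_i$ is the weighted centroid, and $w(A)$ denotes the total weight of $A$. The first step of the next proof is the usual analysis of a single-point move in Hartigan's method~\cite{TV10}.

\begin{lemma}[Margin]\label{lem:margin}
Let $\calP$ be optimal. For all $i\neq j$ and $x\in P_i$,
\[
  \norm{x-\mu_j}-\norm{x-\mu_i}\ge\frac{\sqrt{\OPT}}{4N^2}.
\]
\end{lemma}

\begin{proof}
Removing $x$ from $P_i$ saves at least $w_x\norm{x-\mu_i}^2$. Adding it to $P_j$ costs $\frac{w_xw(P_j)}{w_x+w(P_j)}\norm{x-\mu_j}^2$. By optimality, $\norm{x-\mu_i}^2\le(1-1/N)\norm{x-\mu_j}^2$, and therefore
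\[
  \norm{x-\mu_j}-\norm{x-\mu_i}\ge\frac{\norm{x-\mu_j}}{2N}\ge\frac{\norm{\mu_i-\mu_j}}{4N}.
\]
Next, serve all of $P_j$ by the center $\mu_i$. This raises the cost by $w(P_j)\norm{\mu_i-\mu_j}^2$ and frees one center. Placing the free center on the most expensive point saves at least $\OPT/n$. By optimality again, $N\norm{\mu_i-\mu_j}^2\ge\OPT/n$, so $\norm{\mu_i-\mu_j}\ge\sqrt{\OPT}/N$.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:kmeans} and~\ref{thm:secant}]
Each algorithm computes a list by Lemma~\ref{lem:list}. For every tuple in the list it assigns the points of $X$ to their nearest centers, and it returns the cheapest partition found. Let $\calP$ be an optimal partition.

For part 2 of Theorem~\ref{thm:kmeans}, use the lemma with accuracy $\eps/4000$. Serving each $P_i$ by $c_i$ costs $\OPT+\sum_i|P_i|\norm{c_i-\mu_i}^2\le(1+\eps)\OPT$, and the returned partition costs no more. Substituting the value of $t$ gives the running time.

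For the exact algorithms, let $h=\lceil10^6N^4\rceil$. Form an unweighted multiset $X'$ with $\lceil hw_x\rceil$ copies of each $x$, and let $\OPT'$ be its optimum. Let $\calP'$ be the partition of $X'$ induced by $\calP$, with centroids $\mu_i'$. Since $hw_x\le\lceil hw_x\rceil\le(1+1/h)hw_x$,
\[
  h\,\OPT\le\OPT'\le\cost(\calP')\le(1+1/h)\,h\,\OPT .
\]
Apply Lemma~\ref{lem:list} to $X'$ and $\calP'$ with $\eps=1/h$. As $|P_i'|\ge h$, the list contains a tuple with $\norm{c_i-\mu_i'}^2\le8000\,\OPT/h$ for all $i$. Moreover,
\[
  \norm{\mu_i'-\mu_i}=\frac1{|P_i'|}\Bigl\lVert\sum_{x\in P_i}\bigl(\lceil hw_x\rceil-hw_x\bigr)(x-\mu_i)\Bigr\rVert\le\frac{\sqrt{\OPT}}h ,
\]
because $\norm{x-\mu_i}\le\sqrt{\OPT}$ and $|P'_i|\ge h|P_i|$. Hence $\norm{c_i-\mu_i}\le91\sqrt{\OPT/h}<\sqrt{\OPT}/(8N^2)$. By Lemma~\ref{lem:margin}, the nearest-center assignment for this tuple is exactly $\calP$.

Both $|X'|$ and $1/\eps$ are polynomial in $N$, so the running time is $(Nkt)^{O(kt)}$. In Theorem~\ref{thm:kmeans} we have $N=n$ and $t=(2^Dk)^{O(1)}\log n$. In Theorem~\ref{thm:secant}, $t$ is a constant and no randomness is used.
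\end{proof}

\begin{remark}\label{rem:bits}
For rational coordinates and weights, these algorithms run in the bit model with polynomial overhead. In the doubling case, use entries $\pm1/\sqrt t$ with $t$ a perfect square. In the secant case, work with the rational matrix $\Pi=f^\top f$ and a rational orthogonal basis of its range. If the grid for the $i$-th block is a rational grid divided by $\sqrt{s_i}$, then all costs in the assignment step are rational. Every iterate is a partition, so the numbers do not grow from round to round.
\end{remark}

\subsection{Kernel Applications}

The following estimate is a simple version of the covering arguments for secants of manifolds in~\cite{BW09}.

\begin{lemma}[Smooth Surfaces]\label{lem:patch}
Let $\beta\ge2$, and let $\Omega\subseteq\R^p$ be convex with diameter at most $\beta$. Let $\Psi$ be a differentiable map from a neighborhood of $\Omega$ into a Hilbert space. Suppose that on $\Omega$ the derivative $\Psi'$ has operator norm at most $\beta$ and is $\beta$-Lipschitz, and that $\norm{\Psi(x)-\Psi(y)}\ge\norm{x-y}/\beta$. Then every finite subset of $\Psi(\Omega)$ has secant width $O(\sqrt{p\log\beta})$.
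\end{lemma}

\begin{proof}
For $x,y\in\Omega$ and a unit vector $e$, let $J(x,y,e)=\int_0^1\Psi'(y+\tau(x-y))\,e\,d\tau$. This function is $O(\beta)$-Lipschitz. When $e=(x-y)/\norm{x-y}$, it equals $(\Psi(x)-\Psi(y))/\norm{x-y}$ and has norm at least $1/\beta$. Normalizing such vectors is a $2\beta$-Lipschitz operation. So the normalized secants are an $O(\beta^2)$-Lipschitz image of a subset of $\R^{3p}$ of diameter $O(\beta)$. They are thus covered by $(O(\beta^3)/\eps)^{3p}$ balls of radius $\eps$, and Lemma~\ref{lem:width}(a) applies.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:kernel}]
Scale so that $\sigma=1$, and let $\Omega=\conv X$. Let $\Phi$ be the feature map, so that $\ip{\Phi(x)}{\Phi(y)}=\kappa(x,y)$. Coordinates for $\Phi(X)$ in $\R^n$ can be computed from the kernel matrix. Differentiating $\kappa$ shows that for unit vectors $e,e'$, we have $\norm{\Phi'(x)e}=1$ and $\norm{\Phi''(x)(e,e')}^2=1+2\ip e{e'}^2\le3$. Also, for $x,y\in\Omega$,
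\[
  \norm{\Phi(x)-\Phi(y)}^2=2-2e^{-\norm{x-y}^2/2}\ge\frac{\norm{x-y}^2}{1+R^2}.
\]
By Lemma~\ref{lem:patch}, $\Phi(X)$ has bounded secant width, and Theorem~\ref{thm:secant} solves kernel $k$-means.

For normalized cut we use its formulation as weighted $k$-means~\cite{DGK04}. Define
\[
  \alpha(x)=\frac1n\sum_{y\in X}\kappa(x,y),\qquad\Psi(x)=\frac{\Phi(x)}{\alpha(x)}.
\]
Give the point $\Psi(x)$ weight $\alpha(x)$. A partition into $k$ nonempty parts then has $k$-means cost
\[
  \sum_{x\in X}\frac1{\alpha(x)}-n\sum_i\frac{\kappa(P_i,P_i)}{\kappa(P_i,X)}
  =\sum_{x\in X}\frac1{\alpha(x)}+n\bigl(\Ncut(\calP)-k\bigr).
\]
On $\Omega$ we have $e^{-R^2/2}\le\alpha\le1$, so after rescaling the weights are at least $1$ and have total $O(n)$. The function $\alpha$ is the inner product of $\Phi$ with a fixed vector of norm at most $1$. Hence the first two derivatives of $\alpha$, and then of $\Psi$, are bounded on $\Omega$ in terms of $R$. Finally, $\Phi(x)$ is the point of the unit ball nearest to $\Psi(x)$, which gives $\norm{\Psi(x)-\Psi(y)}\ge\norm{\Phi(x)-\Phi(y)}$. Lemma~\ref{lem:patch} and the weighted case of Theorem~\ref{thm:secant} complete the proof.
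\end{proof}

\subsection{A Lower Bound for Doubling Sets}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Under randomized ETH, there is a constant $c_0>0$ such that $3$-colorability of graphs on $n_0$ vertices has no randomized algorithm with running time $O(2^{c_0n_0})$~\cite{IPZ01}. Fix an integer $h\ge1$, to be chosen from $D$. Take a large graph and pad it with isolated vertices, at most doubling its size, so that it has $h\ell^2$ vertices for some $\ell\ge\max\{2,h\}$.

Split the vertices into $m=h\ell$ groups of size $\ell$, and let $q=3^\ell$. Define a graph $H$ on $[m]\times[q]$, in which $(a,p)$ represents the $p$-th coloring of group $a$. Two vertices from different groups are adjacent if they properly color the union of the two groups. Then the original graph is $3$-colorable if and only if $H$ has a clique of size $m$. Let $\nu=mq$ and $\Gamma=100\nu^2$.

\emph{The vectors.}
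We define a vector $y_v$ for each vertex $v$ of $H$. Give each group $a$ two coordinates of its own and a level $j(a)\in[\ell]$, with $h$ groups on each level. In these two coordinates, $y_{(a,p)}$ equals $2^{j(a)}\Gamma u_p$, where $u_p=(\cos\frac{\pi p}q,\sin\frac{\pi p}q)$. It is zero in the coordinates of the other groups.

The remaining coordinates, called \emph{tags}, encode $H$. We specify each of them by the value that $\sum_v\xi_vy_v$ takes in it, as a linear form in the signs $\xi\in\{\pm1\}^\nu$. Let
\[
  \chi_{(a,p)}=\xi_{(a,p)}-\xi_{(a,p+1)},\qquad\text{where }\xi_{(a,q+1)}=-\xi_{(a,1)} .
\]
Each edge $vv'$ of $H$ has one tag with value $\chi_v+\chi_{v'}$, and each vertex $v$ has $\nu-\deg(v)$ tags with value $\chi_v$. There are at most $\nu^2$ tags, and the tag part of each $y_v$ has norm at most $\sqrt{2\nu}$. The tags contribute at most $16\nu^2$ to
\[
  T(\xi)=\Bigl\lVert\sum_v\xi_vy_v\Bigr\rVert^2 .
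\]

\emph{Maximizing $T$ finds a clique.}
Call group $a$ \emph{regular} if the sequence $\xi_{(a,1)},\ldots,\xi_{(a,q)}$ changes sign at most once. In that case the vectors $\xi_{(a,p)}u_p$ are $q$ consecutive vertices of a regular $2q$-gon, so the norm of their sum is the same for all regular patterns. Also, exactly one of the values $\chi_{(a,p)}$ is nonzero, and it equals $\pm2$. We say that the group selects this vertex, with this sign. Every vertex can be selected with either sign.

If group $a$ is not regular, let $u=\sum_p\xi_{(a,p)}u_p$. Some $p$ satisfies $\xi_{(a,p)}\ip{u_p}u\le0$, since otherwise the signs would be induced by a half-plane and would change at most once. Flipping this sign raises $\norm u^2$ by at least $4$, and so raises $T$ by at least $16\Gamma^2-16\nu^2>8$.

If all groups are regular, then each $\chi_v$ appears in exactly $\nu$ tags, and hence
\[
  T(\xi)=T_0+2\sum_{vv'\in E(H)}\chi_v\chi_{v'}
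\]
for a number $T_0$ that does not depend on $\xi$. This equals $T_0+8\binom m2$ if the selected vertices form a clique and have equal signs, and it is smaller by at least $8$ otherwise. So if $H$ has an $m$-clique, every $\xi$ with $T(\xi)>\max T-8$ selects one.

Let $B=2^{\ell+1}\nu\Gamma$, and round the circle coordinates to the nearest multiples of $1/(4\nu B)$. Both before and after rounding, $\norm{y_v}\ge\Gamma$ and $\sum_v\norm{y_v}\le B$. Every value $T(\xi)$ changes by less than $1$. Hence a maximizer for the rounded vectors still selects a clique whenever one exists. From now on, $y_v$ denotes the rounded vector.

\emph{The $2$-means instance.}
Let $e_0$ be a unit vector in a new coordinate, and let $W=10B^2$. The multiset $X$ consists of the $2\nu$ points $\pm y_v$, and $W$ copies of each of $e_0$ and $-e_0$. Since $\Sigma X=0$,
\[
  \cost(P_1,P_2)=\sum_{x\in X}\norm x^2-nG,\qquad\text{where }G=\frac{\norm{\Sigma P_1}^2}{|P_1|\,|P_2|}.
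\]
By Lemma~\ref{lem:margin}, an optimal partition does not separate copies of a point. If $e_0$ and $-e_0$ are in the same part, then $G\le B^2/(2W)=1/20$. Otherwise,
\[
  G=\frac{W^2+\norm{\sum_v\xi_vy_v}^2}{(W+\nu)^2-b^2}\in\Bigl[\frac14,2\Bigr],
\]
where $\xi_v=\mathbf 1[y_v\in P_1]-\mathbf 1[-y_v\in P_1]$ and $b=|P_1|-W-\nu$. So the optimum is of this second kind. Note that $|b|$ is at most the number of zeros in $\xi$.

Suppose that $\xi$ has a zero. Replace the zeros one at a time, each by a sign for which the added vector has nonnegative inner product with the current sum. In total, the numerator grows by at least $\Gamma^2$, and the denominator grows by $b^2\le\nu^2$. Since $\Gamma^2>2\nu^2$, this increases $G$. Thus an optimal partition has $\xi\in\{\pm1\}^\nu$ and $b=0$, and its $\xi$ maximizes $\norm{\sum_v\xi_vy_v}$. It therefore reveals whether the original graph is $3$-colorable.

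\emph{Doubling dimension.}
Without the tags and the rounding, $X$ lies on $m$ circles in orthogonal planes together with $\pm e_0$, and distinct circle points are at distance at least $4\Gamma/q\ge400\nu$. The tags and the rounding thus change all distances by a factor of at most $2$. It suffices to cover any ball of radius $r$ in the unperturbed set by $O(h)$ sets of diameter $r/8$.

The points of norm at most $r/16$ form one such set, and $\pm e_0$ need at most two more. There are $O(h)$ circles with radius between $r/16$ and $r$, and each needs $O(1)$ sets. A circle of radius greater than $r$ is at distance more than $r$ from all other points. It meets the ball only if it contains the center, and then the intersection needs $O(1)$ sets. So the doubling dimension of $X$ is at most $\log(Ch)$ for an absolute constant $C$. Set $D_0=\log C$ and $h=\lfloor2^D/C\rfloor$.

\emph{Running time.}
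We have $d\le n=2^{O(\ell)}$, with an absolute constant in the exponent, and $2^D\le2Ch$. An exact algorithm with running time $n^{c2^D\log n}$ would decide $3$-colorability in time $2^{O(ch\ell^2)+O(\ell)}$. For a small enough absolute constant $c$, this contradicts randomized ETH.

After scaling by $4\nu B$, all coordinates are integers of magnitude $\poly(n)$. Every partition then has cost at most $\poly(n)$, and this cost is a rational number with denominator at most $n^2$. Distinct costs differ by at least $n^{-4}$, so for a suitable $\eps=1/\poly(n)$ every $(1+\eps)$-approximate partition is optimal. This proves the lower bound for approximation.
\end{proof}

\begin{remark}
If $H$ is complete $m$-partite and the coordinates are not rounded, the instance has at least $q^m=2^{\Omega(\log^2n)}$ optimal partitions, all with equal cluster sizes. Any description from which each of them can be recovered needs $\Omega(\log^2n)$ bits. So for $\Delta=\poly(n)$ and fixed $D\ge D_0$, the $O(\log^2n)$ bits that Theorem~\ref{thm:lossless} uses for $k=2$ are optimal, without any complexity assumption.
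\end{remark}

\section{AI Disclosure}
The results and the text of this paper were produced by an AI system.

\end{document}
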